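\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemme}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dm}[1]{|#1\rangle\langle #1|}
\newcommand{\pur}[1]{|#1\rangle\!\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\HA}{\mathcal{H}_{\mathcal{A}}}

\begin{document}

\title{Quantum-enhanced learning under a tester that never looks away}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask how much of an agent-environment interaction can be
recorded before quantum enhancements are lost. We first consider the tester
which copies every reward. We show that an agent who knows one rewarded and one
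unrewarded action can run any quantum query algorithm under this tester, with
constant overhead. This determines the projective query complexity of every
function, up to a constant factor. We then consider all testers which make the
same kind of separate record of each game. For these we determine the time
needed to find a unique rewarded action, again up to a constant factor. It is
set by how often the agent could play that action without visibly changing the
records. The same result classifies the memoryless quantum extensions of the
environment. Some of them keep every action, and still allow the full quadratic
speed-up without register hijacking or scavenging.
\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

A learning agent is judged by what it is seen to do. For a classical agent this
causes no difficulty, since its actions and rewards can be copied freely. An
agent which interacts with its environment in superposition is disturbed by
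such copies, so its performance depends on how it is being assessed.

Dunjko, Taylor and Briegel \cite{DTB} built this dependence into their
framework for quantum learning agents through a third party, the \emph{tester}.
They showed that a tester which copies the whole interaction excludes any
enhancement, and they obtained a quadratic speed-up of exploration under a
tester which is switched off while the agent explores. Later developments
\cite{DTB16,DLWT,HDW} also rely on periods of undisturbed oracular access. The
discussion in \cite{DTB} notes that many other testers are possible, and
mentions the one which copies rewards only, but does not analyze them.

What is known about such testers comes from query complexity, and concerns
particular kinds of noise. Regev and Schiff \cite{RS} showed that Grover's
speed-up \cite{Grover} disappears when the oracle fails with constant
probability. Rosmanis \cite{Ros} showed that searching $N$ items takes
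$\Omega(pN)$ queries when each query is dephased with probability $p$. Closest
to our subject is the \emph{projective} query model of Lin and Lin
\cite[Sec.~7]{LL}, which they attribute to Aaronson, and in which the answer to
each query is measured. It follows from their work that $q$ ordinary queries
can be replaced by $O(q^2)$ projective ones, and that this loss is unavoidable
for search. These results suggest that a tester which learns something in every
game leaves little room for a quadratic speed-up.

Here we ask which testers actually slow a quantum agent down, and by how much.
We find that the agent can often protect itself by playing \emph{decoys}. These
are additional actions, played in superposition with the intended ones and
chosen so that all branches of the computation leave the same record.

Our first result concerns the tester which copies every reward. Once the agent
knows a rewarded and an unrewarded action, it can simulate any $q$-query
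quantum algorithm to accuracy $\varepsilon$ in $12q+O(\log(1/\varepsilon))$
games, while the tester sees fair coin flips. Every oracular speed-up, whether
quadratic or exponential, then survives. The search for the two decoys is the
only part which has to be done classically, and this gives a tight
characterization for every function of the rewards. In particular, the
projective query complexity of AND is $\Theta(\sqrt N)$, although that of OR is
$\Theta(N)$.

Our second result concerns arbitrary testers which record each game separately,
in environments with a unique winning action. We show that the optimal
exploration time equals, up to universal constants, the value of a convex
optimization problem. It measures how many plays of the winning action can be
hidden among the records of ordinary play. For example, consider games with $M$
steps and $n$ actions per step, and a tester which secretly copies $k$ of the
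$M$ actions in every game. For fixed $0<k<M$, exploration takes
$\Theta(\min\{n^{M/2+k},n^{(2M+k)/3}\})$ games, compared with $\Theta(n^M)$
classically.

The second result applies equally to records left in the environment. In the
communication model of \cite{DTB} the environment keeps the action and returns
only a percept. To recover an oracle there, the authors allow the agent to
collect discarded registers (scavenging) and to overwrite internal ones
(hijacking). We give a closed formula for the exploration time of every
memoryless quantum extension of such an environment, when neither power is
available. The best extensions achieve $\Theta(\sqrt N)$.

Several ideas are borrowed. A superposition survives when the outside world
cannot distinguish its branches, which is the principle of approximate error
correction \cite{BO}. Its use in metrology \cite{ZZPJ,Layden} is the nearest
precedent we know for our decoys, and noisy search was related to metrology in
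\cite{DM}. Our first construction uses a small catalyst state which is never
actually prepared, following Belovs and Yolcu \cite{BY}. Our lower bounds
refine the hybrid argument \cite{BBBV}. The question of how much activity can
be hidden from an observer is the subject of covert communication
\cite{Bash,Sheik}.

The paper is organized as follows. Section \ref{interaction} specifies the
model. Section \ref{reward} treats the reward tester, and Section \ref{general}
treats general testers. Sections \ref{extensions} and \ref{small} apply the
general result to quantum extensions and to testers with small records. We
discuss the results and their limits in Section \ref{discussion}. The proofs of
the more technical lemmas are collected in the Appendix.

\section{Tested agent-environment interaction}
\label{interaction}

\subsection{Games and testers}

We use the environments of Example 1 in \cite{DTB}. The action set is
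$\mathcal A=\{1,\dots,N\}$, with $N\ge2$ and Hilbert space $\HA$. In one
\emph{game} the agent plays an action $a$ and perceives the reward
$R(a)\in\{0,1\}$, where $R$ is fixed and unknown. Until Section \ref{general}
the action register returns to the agent, as it does in the embodied model of
\cite{DTB}. An $M$-step game with trivial raw percepts, which is rewarded at
its last step and whose actions are returned at its end, is the special case in
which $a$ is a sequence of $M$ moves.

\begin{defi}
A \emph{tester} is a family of unit vectors $\ket{\tau_{a,r}}$, for
$a\in\mathcal A$ and $r\in\{0,1\}$. A tested game is the isometry
\begin{equation}
\ket a\longmapsto \ket a\ket{R(a)}\otimes\ket{\tau_{a,R(a)}}. \label{game}
\end{equation}
The last factor, the \emph{record}, is a fresh register which the agent never
accesses. The \emph{reward tester} has $\ket{\tau_{a,r}}=\ket r$.
\end{defi}

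This covers all testers of \cite{DTB} which treat every game alike and keep no
memory between games. The classical tester has $\ket{\tau_{a,r}}=\ket{a,r}$.
Any randomness used by the tester is purified into the record.

The agent knows the tester and may apply any operations between games. We
dilate these to isometries, and take all spaces to be finite-dimensional. As in
the synchronous model of \cite{DTB}, only the number of games is counted. A
task is solved if the agent succeeds with probability at least $2/3$ in every
environment under consideration.

\subsection{Comparing records}

For positive semidefinite operators $A$ and $B$, not necessarily normalized, we
use the squared Bures distance
\begin{equation}
D(A,B)=\tr A+\tr B-2\|\sqrt A\sqrt B\|_1 .
\end{equation}
Uhlmann's theorem \cite{Uhl} states that if $\psi$ and $\phi$ purify $A$ and
$B$ in a common space, then $D(A,B)=\min_U\|\psi-U\phi\|^2$, where $U$ ranges
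over the unitaries on the purifying system. In particular $\sqrt D$ is a
metric, and $|\sqrt{\tr A}-\sqrt{\tr B}|\le\sqrt{D(A,B)}$.

\begin{lemme}\label{bures}
The following hold.
\begin{enumerate}
\item[(a)] $D(sA,sB)=sD(A,B)$ for $s\ge0$, and
$D(A+A',B+B')\le D(A,B)+D(A',B')$.
\item[(b)] For Hermitian $W$,
$\;|\tr W(B-A)|\le 2\sqrt{D(A,B)\tr (W^2A)}+\|W\|D(A,B)$.
\item[(c)] If the unit vector $\tau$ lies in the range of $A$, and $c\geq 0$,
then $D(A,A+c\dm\tau)\le c^2\bra\tau A^{-1}\ket\tau$, with the inverse taken on
the range.
\end{enumerate}
\end{lemme}

The proof is given in the Appendix.

\section{Learning under the reward tester}
\label{reward}

\subsection{A game which reveals nothing}

Suppose for now that the agent knows two decoys $b_0,b_1$, with $R(b_0)=0$ and
$R(b_1)=1$. If it also knew that $R(a)=r$, it could play $a$ and $b_{1-r}$ in
equal superposition, and the recorded reward would be a fair coin. Of course,
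it would then learn nothing. The useful observation is that an imperfect
quantum hint about $r$ is enough to do the same, and that the game sharpens the
hint.

Let $O\ket a=(-1)^{R(a)}\ket a$ be the phase flip oracle, acting on an action
register inside the agent's workspace. Let
$\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$ be a state of the percept and the record.

\begin{lemme}\label{gadget}
With one game under the reward tester, and operations which depend only on
$b_0$ and $b_1$, the agent can realize
\begin{equation}
\ket{\mathrm{on}}\big(\sqrt3\,\ket0v+\ket1Ov\big)+\ket{\mathrm{off}}v'
\longmapsto
\Big[\sqrt2\,\ket{\mathrm{on}}\big(\ket0v+\ket1Ov\big)+\ket{\mathrm{off}}v'\Big]
\otimes\ket\Phi
\end{equation}
for all vectors $v$ and $v'$.
\end{lemme}

\begin{proof}
In both branches the action to be played is loaded into a scratch register,
which is unloaded when the game returns it. In the off branch the agent puts a
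scratch qubit $y$ in uniform superposition, plays $b_y$, and resets the qubit
using the percept. This leaves $\ket\Phi$.

In the on branch we may assume, by linearity, that the action register of $v$
holds a definite $a$. Write $r=R(a)$. The flag is then in the state
$2\ket{h_r}$, where $\ket{h_r}=(\sqrt3\ket0+(-1)^r\ket1)/2$. Give the flag a
third level $\ket\ast$. Since $\langle h_0|h_1\rangle=1/2$, one unitary maps
$\ket{h_r}$ to $(\ket\ast+\ket r)/\sqrt2$ for both values of $r$. After
applying it, the agent plays $a$ if the flag is $\ast$, and $b_{1-j}$ if the
flag is $j\in\{0,1\}$. The flag, percept and record are now in the state
\[
\big(\ket\ast\ket{r,r}+\ket r\ket{1-r,1-r}\big)/\sqrt2 .
\]
Controlled on the percept $y$, the agent exchanges the flag levels $\ast$ and
$y$. This gives $\ket r\otimes\ket\Phi$. A Hadamard transform on the flag
completes the map.
\end{proof}

\subsection{The quantum agent}

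Consider any algorithm which makes $q$ calls to the standard bit flip oracle
$\ket{a,y}\mapsto\ket{a,y\oplus R(a)}$. Up to Hadamard transforms on $y$, such
a call multiplies $\ket{a,y}$ by $(-1)^{yR(a)}$. This is one use of $O$, on a
register holding $a$ if $y=1$ and $b_0$ if $y=0$. We can therefore write the
states of the algorithm as $\psi_t=U_tO\psi_{t-1}$, for $t=1,\dots,q$, where
$\psi_0$ and the unitaries $U_t$ are known.

Lemma \ref{gadget} does not apply $O$, but it moves weight from the state
before a query to the state after it. To exploit this we add a clock, and work
with states
\[
\ket{\Psi_\pi}=\sum_{t=0}^q\sqrt{\pi_t}\,\ket t\psi_t ,
\]
where $\pi$ is a probability distribution independent of $R$. Let
$\varphi_1,\dots,\varphi_q\ge0$, put $\varphi_0=\varphi_{q+1}=0$, and suppose
that
\begin{equation}
3\varphi_{t+1}+\varphi_t\le\pi_t\qquad(0\le t\le q). \label{flow}
\end{equation}
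One round of the agent consists of the following steps.
\begin{enumerate}
\item It splits the clock state $\ket t$ into three orthogonal branches:
$\ket{\mathrm{on},0,t+1}$ with weight $3\varphi_{t+1}$,
$\ket{\mathrm{on},1,t}$ with weight $\varphi_t$, and $\ket{\mathrm{off},t}$
with the rest of the weight $\pi_t$. In the second branch it applies
$U_t^\dagger$.
\item It plays one game as in Lemma \ref{gadget}. The state has the required
form, with $v=\sum_{t\geq1}\sqrt{\varphi_t}\ket t\psi_{t-1}$.
\item It applies $U_t$ in the branch $\ket{\mathrm{on},1,t}$. The three
branches split from $\ket t$ again carry $\psi_t$, and their amplitudes are
known, so a unitary on the branch labels merges them back into $\ket t$.
\end{enumerate}
After Step 2 the first two branches have weights $2\varphi_{t+1}$ and
$2\varphi_t$. The round thus maps $\ket{\Psi_\pi}$ exactly to
$\ket{\Psi_{\pi'}}\otimes\ket\Phi$, where
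$\pi'_t=\pi_t+\varphi_t-\varphi_{t+1}$.

It remains to move the weight from $t=0$ to $t=q$. Let $\xi$ be a real random
variable with density $e^{-|u|}/2$. For real $s$, let $\pi(s)$ be the
distribution of $\lfloor\xi+s\rfloor$, clipped to the range $0,\dots,q$. The
passage from $\pi(s)$ to $\pi(s+1/12)$ corresponds to
\[
\varphi_t=\Pr[\,t-1/12\le\xi+s<t\,]\qquad(1\le t\le q).
\]
We have $\pi_t(s)\ge\Pr[t\le\xi+s<t+1]$. On the interval $[t-1/12,t+1]$ the
density of $\xi+s$ varies by a factor of at most $e^{13/12}<3$. Hence
$\varphi_t$ and $\varphi_{t+1}$ are both at most $\pi_t(s)/4$, and
Eq.~(\ref{flow}) holds.

For an integer $\ell\geq 1$, then, $12(q+2\ell)$ rounds take $\pi(-\ell)$ to
$\pi(q+\ell)$. The agent cannot prepare $\ket{\Psi_{\pi(-\ell)}}$, so it starts
from $\ket0\psi_0$ instead. These two states have trace distance
$\sqrt{1-\pi_0(-\ell)}\le\sqrt{e^{-\ell}/2}$, and the interaction preserves
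this distance. The same bound holds between $\ket{\Psi_{\pi(q+\ell)}}$ and
$\ket q\psi_q$. We have proved the following.

\begin{theo}\label{simulation}
Suppose that the agent knows one rewarded and one unrewarded action. Let an
algorithm prepare a state $\psi$ with $q$ calls to the bit flip oracle of $R$,
and let $0<\varepsilon<1$. Then, with
$12q+24\lceil\ln(2/\varepsilon^2)\rceil$ games under the reward tester, the
agent can bring its workspace, the percepts and the records within trace
distance $\varepsilon$ of $\psi\otimes\ket\Phi\otimes\dots\otimes\ket\Phi$.
\end{theo}

Each round uses each $U_t$ and its inverse once, under the control of the
clock. The overhead in internal computation is therefore polynomial.

\subsection{The cost of finding the decoys}

Now let $\mathcal C$ be any class of reward functions, and suppose that the
agent must learn the value $F(R)$ of a non-constant function $F$ on
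$\mathcal C$. For instance, $F(R)$ may be $R$ itself. Let $Q(F)$ be the usual
bounded-error quantum query complexity of $F$. For a non-negative weight
function $\mu$ on $\mathcal A$, write
$\mu(R\ne r)=\sum_{a:R(a)\ne r}\mu(a)$.

\begin{defi}
For $r\in\{0,1\}$, let $C_r(F)$ be the least total weight $\sum_a\mu(a)$ for
which $F$ is constant on the set $\{R\in\mathcal C:\mu(R\ne r)<1\}$. This set
is allowed to be empty.
\end{defi}

This is a classical quantity. If the constant function $r$ belongs to
$\mathcal C$, it is the fractional form of the randomized certificate
complexity \cite{Aar} of that input.

\begin{lemme}\label{first}
If $F$ can be learned in $T$ games under the reward tester, then
$C_r(F)\le72^2\,T$ for both values of $r$.
\end{lemme}

The proof, given in the Appendix, extends the known bound for OR \cite{RS,LL}.
Theorem \ref{simulation} shows that there is no other obstruction.

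\begin{theo}\label{rewardtheorem}
For every class $\mathcal C$ and every non-constant $F$ on $\mathcal C$, the
number of games needed to learn $F$ under the reward tester is
\[
\Theta\big(Q(F)+C_0(F)+C_1(F)\big),
\]
with universal constants.
\end{theo}

\begin{proof}
A game can be simulated with one oracle call. Together with Lemma \ref{first},
this gives the lower bound.

For the upper bound, the agent plays some action classically and receives a
reward $r$. Let $\mu$ attain $C_r(F)$. The agent next plays
$\lceil2C_r(F)\rceil$ independent samples from $\mu/C_r(F)$. If all of them
give reward $r$, it outputs the value of $F$ on $\{R:\mu(R\ne r)<1\}$, or
anything if that set is empty. For $R$ outside the set, this happens with
probability at most $e^{-2}<1/6$. Otherwise the agent has both decoys. It
applies Theorem \ref{simulation}, with $\varepsilon=1/12$, to an algorithm for
$F$ with error $1/12$ and $O(Q(F))$ queries.
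\end{proof}

The projective queries of \cite{LL} have a control bit, which amounts to one
extra action known to be unrewarded. In that case $C_1(F)\le1$. The projective
query complexity of every partial or total function is therefore
$\Theta(Q(F)+C_0(F))$. Since $C_0(\mathrm{OR})=N$ and $C_0(\mathrm{AND})=1$, we
obtain the values quoted in Section \ref{intro}.

In terms of learning, the reward tester removes the speed-up in reaching the
first reward, which is the one used in \cite{DTB}. But if the environment also
offers an easy task with a known win, the winning action of the hard task is
again found in $O(\sqrt N)$ games. As another example, suppose that exactly
$m\le N/2$ actions are rewarded and all of them must be identified. Then
$Q=\Theta(\sqrt{Nm})$, $C_0=\Theta(N/m)$ and $C_1\le2$, so the task takes
$\Theta(N/m+\sqrt{Nm})$ games.

\section{General testers}
\label{general}

We now allow any tester. As in the main theorem of \cite{DTB}, we assume that
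exactly one action $w$ is rewarded. The least number of games needed to find
$w$ is the \emph{exploration time}. It will be useful to cover, at the same
time, environments which do not return the action.

\begin{defi}\label{setting}
An \emph{exploration setting} consists of isometries
$V_0,V_1,\dots,V_N:\HA\to\mathcal H_{out}\otimes\mathcal H_{rec}$ and a
projector $\Pi$ on $\mathcal H_{out}$, such that
\[
\Pi V_0=0,\qquad \Pi V_w\ket w=V_w\ket w,\qquad
V_w\ket a=V_0\ket a\quad(a\ne w).
\]
If the winning action is $w$, a game applies $V_w$ and gives
$\mathcal H_{out}$ to the agent. The \emph{record maps} are
$\cN_w(X)=\tr_{out}V_wXV_w^\dagger$, for $0\le w\le N$.
\end{defi}

Here $\Pi$ signals the reward, and $V_0$ describes an auxiliary environment in
which nothing wins. The agent knows the setting, but not $w$. Every tested game
of the form (\ref{game}) is an exploration setting, with
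\begin{equation}
\cN_w(X)=X_{ww}\dm{\tau_{w,1}}+\sum_{a\ne w}X_{aa}\dm{\tau_{a,0}}.
\label{testermap}
\end{equation}

\subsection{Hidden plays}

We think of an operator $X\ge0$ on $\HA$ as a pattern of play, namely the sum
of the states sent in $\tr X$ games. Its entry $X_{aa}$ is the expected number
of plays of $a$.

\begin{defi}
The number of \emph{hidden plays} of $w$ allowed by $X$ is
\begin{equation}
c_w(X)=\max\big\{Y_{ww}:\ Y\ge0,\ D(\cN_w(X),\cN_w(Y))\le1\big\}.
\end{equation}
The \emph{cost} of $X$, and the cost of the setting, are
\begin{equation}
S(X)=\tr X+\sum_{w=1}^N\frac1{c_w(X)},\qquad S^*=\inf_{X\ge0}S(X).
\end{equation}
\end{defi}

By Lemma \ref{bures}(a) each $c_w$ is concave, so this is a convex minimization
problem. It involves a single game only.

\begin{lemme}\label{basic}
For all $X,Y\ge0$ and $w\in\mathcal A$ the following hold.
\begin{enumerate}
\item[(a)] $1+X_{ww}\le c_w(X)\le2(1+\tr X)$. Consequently
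$\sqrt{2N}-1\le S^*\le N$.
\item[(b)] If $0\le X'\le X$ and $D(\cN_w(X'),\cN_w(Y))\le K$, with $K\ge1$,
then $c_w(X)\ge Y_{ww}/K$.
\item[(c)] $D(\cN_0(X),\cN_w(X))\le2X_{ww}$.
\end{enumerate}
\end{lemme}

\begin{proof}
For (a), $X+\dm w$ is feasible, and every feasible $Y$ has
$\sqrt{\tr Y}\le\sqrt{\tr X}+1$. The bounds on $S^*$ follow from
$t+N/(2+2t)\ge\sqrt{2N}-1$ and from $S(0)\le N$. For (b), the operator
$X+(Y-X')/K$ is feasible by Lemma \ref{bures}(a). For (c), apply $V_0$ and
$V_w$ to the same purification of $X$, and use $V_0^\dagger V_w=1-\dm w$.
\end{proof}

\subsection{The quantum agent}

We construct an agent which finds $w$ in $O(S(X))$ games, for any given $X$.
Write $S=S(X)$ and $c_a=c_a(X)$, and let $Y_a$ attain $c_a$. We may assume
$S\ge100$, since otherwise $N$ is bounded by Lemma \ref{basic}(a) and
exhaustive search suffices. Put
\[
Z_a=\sum_{b\ne a}c_b^{-1}\dm b,\qquad S_a=\tr(Y_a+Z_a),\qquad
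P_a^\perp=1-\dm a .
\]

Between rounds the agent keeps only a \emph{label} in $\{0,1,\dots,N\}$,
initially $0$. Label $0$ means that it is still exploring, and label $a$ means
that it takes $a$ to be the winner. Each round uses three fresh registers: a
tag with levels $\mathsf p,\mathsf d,\mathsf s$ (probe, decoy and spare), the
action register, and a reference copy of $\HA$. Let $\pur A$ denote a
purification of $A$ on the last two. In the order label, tag, action,
reference, define the unit vectors
\begin{align}
e&=S^{-1/2}\Big(\sum_{a}c_a^{-1/2}\ket a\ket{\mathsf p}\ket{a,a}
   +\ket0\ket{\mathsf d}\pur X\Big),\\
f_a&=S_a^{-1/2}\ket a\Big(c_a^{1/2}\ket{\mathsf p}\ket{a,a}
   +\ket{\mathsf d}\pur{P_a^\perp Y_aP_a^\perp+Z_a}\Big)
   \qquad(a\in\mathcal A),
\end{align}
and $f_0=\ket0\ket{\mathsf s}\ket{1,1}$. A round proceeds as follows.
\begin{enumerate}
\item The agent applies the isometry $\ket a\mapsto f_a$, $0\le a\le N$, to the
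label.
\item It exchanges the orthogonal vectors $f_0$ and $e$, leaving their
orthogonal complement fixed.
\item It plays one game with the action register.
\item If the tag is $\mathsf p$ and $\Pi$ signals no reward, it subtracts the
reference from the label, modulo $N+1$. This is done coherently.
\item If the label is $a\ge1$, it applies a unitary $U_a$, specified below, to
the tag, output and reference. It then sets these three registers aside for
good.
\end{enumerate}

The idea is that the exploring branch probes each action weakly, while the
branch with label $w$ plays $w$ often. The two interfere through their common
component. The decoys make their records almost equal, and Step 5 removes the
remaining difference on the agent's side.

Fix the winner $w$. Steps 3 and 4 map $f_w$ to $\ket wf'$, for a unit vector
$f'$ of the tag, output, reference and record. They map $e$ to
$\ket0e'+\ket wg$, where $g$ comes from the probe of $w$ and $e'$ from all
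other terms. We have
\begin{equation}
\langle f'|g\rangle=\langle f_w|e\rangle=\eta,\qquad \eta=(SS_w)^{-1/2}.
\end{equation}
The vector $\sqrt S\,e'$ purifies the record $\cN_w(X+Z_w)$. The output signals
whether $w$ was played, so $\cN_w(\ket w\bra a)=0$ for $a\ne w$. It follows
that $\sqrt{S_w}\,f'$ purifies $\cN_w(Y_w+Z_w)$. By Lemma \ref{bures}(a), these
two records satisfy $D\le1$. Uhlmann's theorem therefore gives a unitary $U_w$
such that $\Gamma=U_wf'$ obeys
\begin{equation}
\|\sqrt S\,e'-\sqrt{S_w}\,\Gamma\|\le1,\qquad
\kappa:=\langle\Gamma|e'\rangle\ge0. \label{uhl}
\end{equation}
Neither $e'$ nor $f'$ has a component with tag $\mathsf s$, so we choose $U_w$
to be the identity on that tag. The agent can compute such a unitary in advance
for every candidate winner, and this specifies Step 5.

Equation (\ref{uhl}) places $\sqrt S\,e'$ within distance $1$ of the line
spanned by $\Gamma$. Since $S\|e'\|^2=S-1/c_w\ge S-1$, this gives
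$1\ge\kappa\ge\kappa^2\ge1-2/S$. It also gives
$\sqrt{S-1}-1\le\sqrt{S_w}\le\sqrt S+1$, and hence $0.9\le\eta S\le1.12$.

After $t$ rounds, let $\alpha_t$ and $\beta_t$ be the amplitudes of
$\ket0\Gamma^{\otimes t}$ and $\ket w\Gamma^{\otimes t}$ in the joint state.
Only the labels $0$ and $w$ ever occur between rounds, and registers which have
been set aside are not touched again. We can therefore follow these two
amplitudes on their own. Steps 1 and 2 map $\alpha_t\ket0+\beta_t\ket w$ to
\[
\gamma_te+\beta_tf_w+\eta\beta_tf_0,\qquad\gamma_t=\alpha_t-\eta\beta_t .
\]
The last term has tag $\mathsf s$ and contributes nothing along $\Gamma$. Thus
\begin{equation}
\alpha_{t+1}=\kappa\gamma_t,\qquad\beta_{t+1}=\beta_t+\eta\gamma_t,\qquad
\alpha_0=1,\quad\beta_0=0 .
\end{equation}
For $t\le S/4$, induction gives $0\le\beta_t\le\eta t$ and
$1-7t/(3S)\le\gamma_t\le1$. Indeed, if $t+1\le S/4$ then
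\[
\gamma_{t+1}=\kappa\gamma_t-\eta\beta_{t+1}
\ge\gamma_t-\frac2S-\frac{\eta^2S}4\ge\gamma_t-\frac7{3S}.
\]
In particular $\gamma_t\ge5/12$. After $\lfloor S/4\rfloor\ge0.24\,S$ rounds we
have $\beta_t\ge0.24\cdot0.9\cdot5/12=0.09$. The agent now measures the label
and checks it with one classical game. This finds $w$ with probability at least
$0.0081$, and $140$ repetitions raise the probability above $2/3$.

\subsection{Optimality}

A general agent may vary its play from game to game, keep a quantum memory, and
leave records which are correlated in time. The next lemma shows that this
gains at most a constant factor.

\begin{lemme}\label{lower}
If an agent finds the winning action in $T$ games, then $S^*=O(T)$, with a
universal constant.
\end{lemme}

The proof is in the Appendix. It measures the records one at a time, and
follows the hybrid argument only until they give strong evidence that $w$ wins.
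Plays of $w$ before that moment are limited by $c_w$, and later ones contribute
little. Together with the construction, this gives our second main result.

\begin{theo}\label{main}
In every exploration setting, and in particular under every tester, the
exploration time is $\Theta(S^*)$. The constants are universal.
\end{theo}

As a check, take the tester which copies a whole game with probability $p$, so
that $\ket{\tau_{a,r}}=\sqrt{1-p}\,\ket\emptyset+\sqrt p\,\ket{a,r}$. Lemma
\ref{bures}(b), with $W=\dm{w,1}$, gives $c_w\le2X_{ww}+2/p$. On the other
hand, $X=t\dm1$ and $Y=t\dm w$ give $c_w\ge t$ whenever $2pt\le1$. Hence
$S^*=\Theta(\sqrt N+pN)$, in agreement with \cite{Ros}.

For contrast, take the tester which copies every losing action exactly, but
logs a win as if action $1$ had been played and lost. The same $X$ and $Y$ now
leave identical records for every $t$, so $S^*=\Theta(\sqrt N)$.

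\section{Application - Quantum extensions without hijacking or scavenging}
\label{extensions}

In the communication model of \cite{DTB}, the agent sends a state of $\HA$ and
receives only the reward qubit. A \emph{memoryless quantum extension} assigns
to each possible winner $w$ a channel $\mathcal F_w$, used in every game, with
\[
\mathcal F_w(\dm a)=\dm{\delta_{aw}} .
\]
This condition says that the extension has the correct classical
specification.\footnote{Channels with a prescribed classical action are studied
in \cite{Kor}, under the name of coherifications.} Lemma 4 of \cite{DTB} shows
that the worst extension allows no enhancement. We can now treat all of them.
Define the $N\times N$ \emph{coherence matrix} by
\[
G_{aw}=\bra1\mathcal F_w(\ket w\bra a)\ket0 .
\]

A dilation of $\mathcal F_w$ has the form
$\ket a\mapsto\ket{\delta_{aw}}\ket{\tau_a}$. The vectors $\tau_a$ with
$a\ne w$ must be orthonormal, so the environment keeps every losing action. We
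may identify them with the basis states $\ket a$ of
$\mathcal H_{rec}=\HA\oplus\mathbb C\ket\ast$. The record of the winner then
becomes
\[
\ket{\omega_w}=\sum_{a\ne w}G_{aw}\ket a
+\Big(1-\sum_a|G_{aw}|^2\Big)^{1/2}\ket\ast .
\]
Conversely, every $G$ with zero diagonal and columns of norm at most $1$
defines an extension. With $V_0\ket a=\ket0\ket a$ we obtain an exploration
setting, in which
\[
\cN_0(X)=X,\qquad\cN_w(X)=P_w^\perp XP_w^\perp+X_{ww}\dm{\omega_w}.
\]
Here and below $X$ is extended by zero on $\ket\ast$.

\begin{lemme}\label{leverage}
Let $l_w=\bra{\omega_w}(1+X)^{-1}\ket{\omega_w}$. If $X_{ww}\le1$, then
$l_w/12\le1/c_w(X)\le16\,l_w$.
\end{lemme}

The proof is given in the Appendix. The lemma makes the optimization explicit.

\begin{theo}\label{ext}
Let $s_1,\dots,s_N$ be the singular values of the coherence matrix of a
memoryless quantum extension. Without hijacking or scavenging, the exploration
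time is
\[
\Theta\Big(N-\sum_{i:\,s_i>1}(s_i^2-s_i)\Big),
\]
with universal constants.
\end{theo}

\begin{proof}
If $X_{ww}>1$, then both $l_w$ and $1/c_w(X)$ are less than $X_{ww}$. By Lemma
\ref{leverage}, $S(X)$ is therefore within constant factors of
\[
\tr X+\sum_wl_w=\Big(N-\sum_is_i^2\Big)+\tr X+\tr\big[GG^\dagger(1+X)^{-1}\big].
\]
In an eigenbasis of $GG^\dagger$ we have $[(1+X)^{-1}]_{ii}\ge1/(1+X_{ii})$,
with equality for diagonal $X$. It remains to minimize $x+s_i^2/(1+x)$ over
$x\ge0$, for each $i$. The minimum is $s_i^2$ if $s_i\le1$, and $2s_i-1$
otherwise. This is within a factor of two of $\min\{s_i^2,s_i\}$. Since
$N-\sum_is_i^2\ge0$, the claim follows from Theorem \ref{main}.
\end{proof}

For example, consider the extension which treats all actions alike, with
$G_{aw}=\nu/\sqrt{N-1}$ for $a\ne w$, where $0\le\nu\le1$. One singular value
equals $\nu\sqrt{N-1}$ and the others are at most $1$. The exploration time is
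$\Theta(\sqrt N+(1-\nu)N)$. At $\nu=1$ the full quadratic speed-up is attained,
although the agent receives a single qubit per game and never sees its actions
again. By Lemma \ref{basic}(a), no memoryless extension does better.

\section{Application - Testers with small records}
\label{small}

We return to the games of Eq.~(\ref{game}). By Eq.~(\ref{testermap}), only the
weights $X_{aa}$ matter here. For lower bounds we use the inequality between
the harmonic and arithmetic means: if $\bar c$ is the average of $c_w(X)$ over
a set of $N'$ actions, then $S(X)\ge N'/\bar c$.

\subsection{Testers which watch the actions}

\begin{coro}\label{dimension}
If the records $\tau_{a,r}=\tau_a$ do not depend on the reward and lie in a
space of dimension $d$, then the exploration time is
$O(\min\{d\sqrt N,\ d^{1/3}N^{2/3}\})$.
\end{coro}

\begin{proof}
The projectors $\dm{\tau_a}$ span a real space of dimension at most $d^2$.
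Among them choose a basis of maximal volume. By Cramer's rule, each
$\dm{\tau_w}$ is a combination of the basis elements with coefficients in
$[-1,1]$. Let $X$ put weight $t$ on each basis action. For $w$ outside the
basis, we can add weight $t$ on $w$ and subtract $t$ times this combination.
The weights stay non-negative and the record is unchanged. So $c_w\ge t$ for
all $w$, and $S(X)\le td^2+N/t$. Take $t=\sqrt N/d$.

For the other bound, let $X$ put weight $t$ on every action, and let
$A=t\sum_a\dm{\tau_a}$. Lemma \ref{bures}(c) gives
$1/c_w\le\bra{\tau_w}A^{-1}\ket{\tau_w}^{1/2}$. Since
$\sum_w\bra{\tau_w}A^{-1}\ket{\tau_w}\le d/t$, the Cauchy--Schwarz inequality
gives $S(X)\le tN+\sqrt{Nd/t}$. Take $t=(d/N)^{1/3}$.
\end{proof}

Both bounds are attained by a natural relative of the sporadic tester of
\cite{DTB}. Let the actions be sequences $a\in\{1,\dots,n\}^M$, so that
$N=n^M$. In every game the tester secretly picks a random set $J$ of $k$ steps
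and copies the moves $a_J$ made in those steps:
\[
\ket{\tau_a}=B^{-1/2}\sum_{|J|=k}\ket{J,a_J},\qquad B=\binom Mk .
\]

\begin{coro}\label{spot}
For fixed $0<k<M$, the exploration time under this tester is
$\Theta(\min\{n^{M/2+k},\ n^{(2M+k)/3}\})$, with constants depending on $M$
only.
\end{coro}

\begin{proof}
The upper bound is Corollary \ref{dimension} with $d=Bn^k$. For the lower
bound, fix distinct $k$-sets $J,J'$ whose union has $u=\min\{2k,M\}$ elements,
and let
\[
W_w=\ket{J,w_J}\bra{J',w_{J'}}+\ket{J',w_{J'}}\bra{J,w_J}.
\]
This operator has norm $1$. Its expectation in $\tau_a$ is $2/B$ if $a$ agrees
with $w$ on $J\cup J'$, and $0$ otherwise. With
$A=\sum_aX_{aa}\dm{\tau_a}$, Lemma \ref{bures}(b) gives
\[
\tfrac2B\,c_w(X)\le\tr (W_wA)+2\sqrt{\tr (W_w^2A)}+1 .
\]
Averaged over $w$, the two traces equal $2n^{-u}\tr X/B$ and
$2n^{-k}\tr X/B$. Writing $S=S(X)\ge\tr X$, we obtain
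\[
N\le S\bar c=O\big(S^2n^{-u}+S^{3/2}n^{-k/2}+S\big).
\]
Hence $S=\Omega(\min\{n^{(M+u)/2},n^{(2M+k)/3},n^M\})$. This is the claimed
bound, because $n^{(2M+k)/3}\le n^M$.
\end{proof}

A polynomial speed-up thus remains even when all moves but one are copied in
every game, and the agent is never told which move escaped.

\subsection{Testers with finitely many kinds of record}

Finally, fix finitely many pairs of unit vectors $(\lambda_j,\omega_j)$, called
types. Give each type to $\Omega(N)$ of the actions. An action of type $j$
leaves the record $\lambda_j$ when it loses and $\omega_j$ when it wins. As $N$
grows, exactly three behaviors are possible.

\begin{coro}\label{three}
The exploration time is
\begin{enumerate}
\item[(i)] $\Theta(\sqrt N)$, if every projector $\dm{\omega_j}$ is a linear
combination of the projectors $\dm{\lambda_i}$;
\item[(ii)] $\Theta(N^{2/3})$, if this fails but every vector $\omega_j$ is a
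linear combination of the vectors $\lambda_i$;
\item[(iii)] $\Theta(N)$ otherwise.
\end{enumerate}
\end{coro}

\begin{proof}
Let $X$ put weight $t\geq 1$ on one action of each type. These actions have
$c_w\ge t$. For any other $w$ we have $\cN_w(X)=t\sum_i\dm{\lambda_i}$. In case
(i), weight $\Omega(t)$ on $w$ can be compensated exactly, as in Corollary
\ref{dimension}, and we take $t=\sqrt N$. In case (ii), Lemma \ref{bures}(c)
gives $c_w=\Omega(\sqrt t)$, and we take $t=N^{2/3}$.

If (i) fails for type $j$, there is a Hermitian $W$ with
$\bra{\omega_j}W\ket{\omega_j}=1$ and $\bra{\lambda_i}W\ket{\lambda_i}=0$ for
all $i$. For $w$ of type $j$, Lemma \ref{bures}(b) gives
$c_w\le X_{ww}+O(\sqrt{\tr X}+1)$, for every $X$. Averaging over these $w$
yields $N=O(S^2/N+S^{3/2}+S)$, so $S=\Omega(N^{2/3})$. In case (iii) we can
choose $j$ and $W$ such that, in addition, $W\lambda_i=0$ for all $i$. Then
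$c_w=O(1+X_{ww})$, so $S=\Omega(N)$. The two remaining bounds follow from Lemma
\ref{basic}(a).
\end{proof}

Case (ii) already occurs with one-qubit records: let losses be logged as
$\ket0$ or $\ket1$ according to the parity of the action, and wins as $\ket+$.
The three cases parallel the known regimes of covert communication, in which
the amount of activity that can be hidden in $T$ channel uses grows like $T$,
like $\sqrt T$, or not at all \cite{Bash,Sheik}.

\section{Discussion}
\label{discussion}

We have shown that quantum enhancements in agent-environment interaction do not
require an unobserved period, and that the amount a tester writes down is a
poor guide to its effect. One bit per game can remove the speed-up of
exploration, while a complete log of all losing actions can leave it intact.
What matters is whether the agent can imitate the record of a win by other
means. Under the reward tester, one known win and one known loss suffice for
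this, and every query algorithm then runs at constant overhead.

The enhanced agent of \cite{DTB} uses quantum access only to find the winning
sequence, after which it trains a classical learner. In the environments
considered here, the agent of Section \ref{general} can take over that first
phase, with the tester left on or with an extension which offers no oracle.

Our results have limits. Rewards are deterministic and binary, raw percepts are
trivial, and the agent must know the tester. Theorem \ref{main} assumes a
unique winner, and we do not claim that its unitaries can be implemented
efficiently. We have not optimized the constants.

Two questions follow naturally. The first is whether a single optimization
problem describes every learning task under every tester, and so contains both
Theorem \ref{rewardtheorem} and Theorem \ref{main}. The second concerns testers
with memory across games, such as one which keeps only the total reward. Our
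agents still work under a tester whose record can be computed from separate
records, but our lower bounds use each record as soon as it is made, and do not
cover that case.

\section{Appendix}
\label{appendix}

\subsection{Proofs of Lemmas}

\noindent Proof of \textbf{Lemma \ref{bures}}.

Homogeneity is immediate. Subadditivity follows by taking direct sums of
optimal purifications, in orthogonal subspaces of the purifying system.

For (b), let $\psi$ and $\psi+\delta$ purify $A$ and $B$, with
$\|\delta\|^2=D(A,B)$. Then
$\tr W(B-A)=2\operatorname{Re}\langle W\psi|\delta\rangle+\bra\delta W\ket\delta$,
and $\|W\psi\|^2=\tr (W^2A)$.

For (c), let $h=A^{-1/2}\tau$, and choose $x\ge0$ with $2x+x^2\|h\|^2=c$. The
matrix $H=\sqrt A+x\ket\tau\bra h$ satisfies $HH^\dagger=A+c\dm\tau$. Read as
vectors, $\sqrt A$ and $H$ are purifications of the two operators. Their
squared distance is $x^2\|h\|^2\le c^2\bra\tau A^{-1}\ket\tau$. \qed

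\bigskip
\noindent Proof of \textbf{Lemma \ref{first}}.

Run the agent in the environment whose reward is always $r$, whether or not it
belongs to $\mathcal C$. Let $\psi_t$ be its state before game $t$. Let
$\mu(a)$ be the probability of action $a$, summed over the $T$ games, so that
$\sum_a\mu(a)=T$.

Now take $R\in\mathcal C$, and let $P$ project onto the actions with
$R(a)\ne r$. In this environment, let $\phi_t$ be the unnormalized state before
game $t$ in the branch where all earlier records equal $r$. The vectors
$\psi_t$ and $(1-P)\phi_t$ are mapped to $\psi_{t+1}$ and $\phi_{t+1}$ by the
same isometry. Therefore
\[
\langle\psi_{t+1}|\phi_{t+1}\rangle
=\langle\psi_t|\phi_t\rangle-\langle P\psi_t|P\phi_t\rangle,
\qquad\sum_t\|P\phi_t\|^2\le1 .
\]
We also have $\sum_t\|P\psi_t\|^2=\mu(R\ne r)$. By the Cauchy--Schwarz
inequality, the final joint states of the two runs have overlap at least
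$1-\sqrt{\mu(R\ne r)}$.

If $\mu(R\ne r)<72^{-2}$, their trace distance is less than
$\sqrt{2/72}=1/6$. The first run then outputs $F(R)$ with probability greater
than $1/2$. At most one value has this property, so the weight function
$72^2\mu$ is admissible in the definition of $C_r(F)$. \qed

\bigskip
\noindent Proof of \textbf{Lemma \ref{lower}}.

Since $N\ge2$, we have $T\ge1$. Run the agent with $V_0$, and let $X$ be the
sum of the reduced states it sends in the $T$ games. Then $\tr X=T$. At most
two actions are output with probability greater than $1/3$ in this run. We show
that every other $w$ satisfies
\begin{equation}
1/c_w(X)\le(36\cdot72)^2X_{ww}. \label{goal}
\end{equation}
Summing over $w$, and using $c_w\ge1$ for the exceptions, then gives
$S(X)=O(T)$. Since $c_w\ge1$, we may also assume that $X_{ww}\le1/4$.

Let $\Psi_0$ and $\Psi_w$ be the final joint states of agent and records in the
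runs with $V_0$ and $V_w$. Their trace distance is at least $1/3$, so
\begin{equation}
|\langle\Psi_0|\Psi_w\rangle|\le\sqrt{8/9}\le17/18. \label{overlap}
\end{equation}

\emph{Measuring the records.} We use the theorem of Fuchs and Caves \cite{FC}:
for density operators $A$ and $B$ there is a measurement whose two outcome
distributions $(p_j)$ and $(q_j)$ satisfy $\sum_j\sqrt{p_jq_j}=1-D(A,B)/2$.
After a blank ancilla is attached to each record, this measurement can be taken
to be projective.

For the purpose of the analysis we measure the records in order, adaptively and
in the same way in both runs. Let $h$ be a sequence of outcomes for the first
$|h|$ records, and $M_h$ the corresponding projector. Let $\psi_h$ and $\phi_h$
be the joint states of the two runs, projected by $M_h$, just before game
$|h|+1$, or at the end if $|h|=T$. Put $p_h=\|\psi_h\|^2$ and
$q_h=\|\phi_h\|^2$.

We grow a tree from the empty sequence. A node $h$ is \emph{live} if $|h|<T$
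and $0<q_h<72^2p_h$. Otherwise it is a leaf. At a live node, let $\rho_h$ and
$\sigma_h$ be the normalized states sent in the next game in the two runs. The
children $hj$ of $h$ are the outcomes of the Fuchs--Caves measurement for
$\cN_0(\rho_h)$ and $\cN_w(\sigma_h)$. With
$D_h=D(\cN_0(\rho_h),\cN_w(\sigma_h))$, we have
$\sum_j\sqrt{p_{hj}q_{hj}}=\sqrt{p_hq_h}\,(1-D_h/2)$. Summing over the tree
gives
\begin{equation}
\sum_{h\ \mathrm{live}}\sqrt{p_hq_h}\,D_h\le2. \label{budget}
\end{equation}

\emph{The winner is played often at live nodes.} Because
$V_0^\dagger V_w=1-\dm w$, each live node satisfies
\[
\sum_j\langle\psi_{hj}|\phi_{hj}\rangle
=\langle\psi_h|\phi_h\rangle-\bra{\psi_h}\big(\dm w\otimes1\big)\ket{\phi_h}.
\]
We sum over the tree again and apply the Cauchy--Schwarz inequality, to obtain
\begin{equation}
\Big|1-\sum_{h\ \mathrm{leaf}}\langle\psi_h|\phi_h\rangle\Big|^2
\le\Big(\sum_{h\ \mathrm{live}}p_h(\rho_h)_{ww}\Big)
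   \Big(\sum_{h\ \mathrm{live}}q_h(\sigma_h)_{ww}\Big). \label{hybrid}
\end{equation}
The projectors of the leaves sum to the identity, and each commutes with all
later operations. Hence
$\langle\Psi_0|\Psi_w\rangle=\sum_{h\ \mathrm{leaf}}\bra{\Psi_0}M_h\ket{\Psi_w}$.
For a leaf of length $T$, the summand equals $\langle\psi_h|\phi_h\rangle$. For
a shorter leaf, both the summand and $\langle\psi_h|\phi_h\rangle$ have modulus
at most $\sqrt{p_hq_h}\le q_h/72$. The $q_h$ of the leaves sum to $1$, so
$\sum_{h\ \mathrm{leaf}}\langle\psi_h|\phi_h\rangle$ is within $1/36$ of
$\langle\Psi_0|\Psi_w\rangle$. By Eq.~(\ref{overlap}), the left-hand side of
Eq.~(\ref{hybrid}) is at least $36^{-2}$.

\emph{These plays are hidden.} The projectors $M_h$ of any one length are
mutually orthogonal and act on the records only. Therefore
$\sum_{h\ \mathrm{live}}p_h\rho_h\le X$. Define
\[
X'=72^{-2}\sum_{h\ \mathrm{live}}q_h\rho_h,\qquad
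Y=72^{-2}\sum_{h\ \mathrm{live}}q_h\sigma_h .
\]
Then $X'\le X$, and Eq.~(\ref{hybrid}) gives
$X_{ww}Y_{ww}\ge(36\cdot72)^{-2}$. At live nodes
$72^{-2}q_h\le\sqrt{p_hq_h}/72$. Lemma \ref{bures}(a) and Eq.~(\ref{budget})
thus give $D(\cN_0(X'),\cN_w(Y))\le1/36$. By Lemma \ref{basic}(c) and the
triangle inequality,
\[
\sqrt{D(\cN_w(X'),\cN_w(Y))}\le\sqrt{2X_{ww}}+\tfrac16<1 .
\]
Lemma \ref{basic}(b) now yields $c_w(X)\ge Y_{ww}$, which proves
Eq.~(\ref{goal}). \qed

\bigskip
\noindent Proof of \textbf{Lemma \ref{leverage}}.

Write $\omega=\omega_w$, $l=l_w$ and $u=(1+X)^{-1}\omega$. Then
\[
\langle u|\omega\rangle=l=\|u\|^2+\bra uX\ket u .
\]

Let $Y$ attain $c_w(X)$. By Lemma \ref{basic}(c) we have
$\sqrt{D(X,\cN_w(Y))}\le1+\sqrt2$. Lemma \ref{bures}(b), with $W=\dm u$, gives
\[
Y_{ww}\,l^2\le\bra u\cN_w(Y)\ket u
\le\Big(\sqrt{\bra uX\ket u}+(1+\sqrt2)\|u\|\Big)^2\le12\,l .
\]
Thus $c_w(X)\le12/l$.

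For the other direction, let $g=Xu=\omega-u$. The Cauchy--Schwarz inequality
gives $\dm g\le\bra uX\ket u\,X\le lX$. Hence $A=X-\dm g/l$ satisfies
$0\le A\le X$. Put $Y=A+\dm w/l$, and consider the four operators
\[
\cN_w(X),\qquad X=A+\dm g/l,\qquad A+\dm\omega/l,\qquad
\cN_w(A)+\dm\omega/l=\cN_w(Y).
\]
By Lemmas \ref{basic}(c) and \ref{bures}(a), the values of $D$ between
consecutive operators are at most $2$, $\|u\|^2/l\le1$, and $2$. Therefore
$D(\cN_w(X),\cN_w(Y))\le(1+2\sqrt2)^2<16$, and Lemma \ref{basic}(b) gives
$c_w(X)\ge1/(16\,l)$. \qed

\end{document}
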